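\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Optimal sample sizes for sequentially valid\\ calibration tests of multi-step forecasts}
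\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A calibration test for forecasts issued $h$ steps ahead must keep its level under arbitrary dependence between ranks that are less than $h$ steps apart. Existing sequential tests achieve this by splitting the data into $h$ subsequences. We determine how far they can be improved. For rank histograms with $m$ categories, we find the minimax sample size, up to universal constants, against independent alternatives at total variation distance $\eps\le1/6$, for all $m$ and $h$ and all levels $\alpha\le1/4$. At a fixed level, the one-step sample size $n_0=\sqrt m/\eps^2$ keeps its order if and only if $h=O(\sqrt{m+n_0})$. In contrast, analysing the subsequences separately costs a factor of order at least $h/\log^2(2h)$ when $\eps$ is small. The minimax result extends to H\"older densities of the probability integral transform, and to alternatives with dependence of range $k\le h$. The lower bound rests on a general inequality: against a finite mixture of independent alternatives with densities bounded above and away from zero, no e-value for calibration at lag $h$ grows faster in expected logarithm than the capital of the best one-step bettor who may risk only a fraction $1/h$ per round. A converse for bounded bets shows that every $1/h$-differentially private test of uniformity yields a test valid at lag $h$, with the same order of sample size at a fixed level.
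\end{abstract}

\section{Introduction}
Probabilistic forecasts are compared with observations through the probability integral transform (PIT) or, for ensembles, through the rank of the observation. If calibrated forecasts are issued one step ahead, these statistics $Z_1,Z_2,\dots$ are independent and uniform. Less is true for forecasts issued $h$ steps ahead. \citet{AHZ} call such forecasts calibrated at lag $h$ if $Z_t$ is uniform conditionally on $Z_1,\dots,Z_{t-h}$. To test this hypothesis sequentially, they fit a betting strategy on each of the $h$ subsequences $Z_i,Z_{i+h},Z_{i+2h},\dots$ and merge the resulting e-values.

To see what is at stake, consider daily forecasts with a lead time of thirty days. Each subsequence then gains about twelve observations per year. Calibration permits any dependence between PITs less than thirty days apart, so a valid test has to tolerate such dependence. But the PITs at hand may decorrelate within a few days. Must the test pay for dependence that is permitted but absent?

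We show that the price depends on the lag in a nonlinear way. Suppose that the ranks take $m$ values and are in fact independent, with a distribution at total variation distance at least $\eps\le1/6$ from uniform. Fix the level of the test. At lag one, the necessary sample size is of order $n_0=\sqrt m/\eps^2$. If $m\le\eps^{-4}$, our main result gives the order
\begin{equation}\label{eq:intro}
 n_0+\left(\frac{n_0^2\,h^2}{\log(\ee+h^2/n_0)}\right)^{1/3}+\frac h\eps
\end{equation}
at lag $h$, with matching upper and lower bounds. Thus lags up to $\sqrt{n_0}$ cost only a constant factor, and longer lags cost more, whichever test is used. The general result covers all $m$ and includes the dependence on the level. It also covers alternatives with dependence of range $k\le h$, for which the effective lag is $h/k$. When $k=h$, a factor $h$ is unavoidable.

The explanation is that a lag acts like a betting limit. A bettor who has to wait $h$ rounds for each result must divide her capital among $h$ open bets. If each bet has only a small advantage, she would not want to stake more than a fraction $1/h$ anyway, and the delay does little harm. We turn this observation into an inequality that applies to all e-values, and into a converse construction.

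Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:calibration} defines the testing problem. Section~\ref{subsec:limits} relates lags to betting limits and to differential privacy. The optimal sample sizes for ranks and for the PIT are given in Sections~\ref{subsec:discrete} and~\ref{subsec:continuous}. All proofs are in Appendix~\ref{app:proofs}.

\section{Related literature}\label{sec:literature}
Splitting multi-step PITs into $h$ subsequences goes back at least to \citet{DGT}, who combine the resulting tests by Bonferroni's inequality. Sequential versions were developed by \citet{HZ} and \citet{CR1} for forecast comparison, and by \citet{AHZ} for calibration. \citet{CR2} give a general method for merging the evidence from the subsequences, and \citet{GDZ} apply the calibration tests to inflation forecasts. Splitting is known to be optimal in a worst-case sense for prediction with delay \citep{WO} and, in order of magnitude, for the law of large numbers for multi-step predictions \citep{Vovk}. Those lower bounds repeat each observation $h$ times, which corresponds to our case $k=h$. Tests that estimate the serial correlation, such as those of \citet{Knueppel} and \citet{Broecker}, avoid splitting, but their validity is asymptotic, for a fixed lag and a sample size chosen in advance. We are not aware of earlier minimax results for tests that are exactly valid at lag $h$, against alternatives with shorter dependence.

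At lag one, the problem is classical uniformity testing. The optimal rates are due to \citet{Ingster} for smooth densities and to \citet{Paninski} for discrete distributions; see \citet{DGPP} and \citet{Kim} for the dependence on the error probabilities. We use the random-sign alternatives of Ingster and Paninski. The new element in our lower bound is the null distribution with which they are compared.

\citet{ASZ} determine the sample size of differentially private uniformity testing, and some of their exponents reappear in \eqref{eq:intro}. Corollary~\ref{cor:privacy} explains why, although the two problems have different answers in general. The optimal bet under a betting limit is a clipped likelihood ratio, an object familiar from robust testing \citep{Huber} and private testing \citep{CKMSU}.

Our constructions use several standard devices. These are alternating blocks, the validity of averaged e-values under arbitrary dependence \citep{VW}, online-to-batch conversion \citep{CCG}, and the passage from a test to the martingale of its conditional rejection probabilities \citep{KvM}. We measure the growth of an e-value by its expected logarithm, as in \citet{GHK}.

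\section{Calibration at lag \texorpdfstring{$h$}{h}}\label{sec:calibration}
Let $Z_1,Z_2,\dots$ take values in $\mathcal Z=\{1,\dots,m\}$ or $\mathcal Z=[0,1]$, and let $U$ be the uniform distribution on $\mathcal Z$. All densities and all integrals $\int g$ are taken with respect to $U$, also in the discrete case. The $\sigma$-algebra $\F_t$ is generated by $Z_1,\dots,Z_t$ and an auxiliary randomization that is independent of the data.

\begin{defn}
For a density $f$ and an integer $k\ge1$, let $\cP_k(f)$ be the set of distributions of $(Z_t)_{t\ge1}$ under which, for every $t$, the variable $Z_t$ has density $f$ conditionally on $Z_1,\dots,Z_{t-k}$. For $t\le k$ the condition is empty. The hypothesis of \emph{calibration at lag $h$} is $\cH_h=\cP_h(1)$.
\end{defn}

The hypothesis $\cH_h$ is that of \citet{AHZ} for ranks and PITs. The only element of $\cP_1(f)$ is the distribution $P_f$ of an independent sequence with density $f$. The set $\cP_k(f)$ contains all $(k-1)$-dependent sequences with marginal density $f$.

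An \emph{e-value} for $\cH_h$ is a non-negative random variable with expectation at most one under every $P\in\cH_h$. An \emph{e-process} is a non-negative adapted process whose value at each finite stopping time is an e-value.

\begin{defn}
A \emph{test of level $\alpha$} for $\cH_h$ is a stopping time $\tau$, the time of rejection, with $P(\tau<\infty)\le\alpha$ for all $P\in\cH_h$. For a class $\cC$ of densities, the \emph{minimax sample size} $n_k^*(\cC,h,\alpha)$ is the smallest $n$ for which some such test satisfies
\[
 Q(\tau\le n)\ge 3/4\qquad\text{for all } f\in\cC \text{ and } Q\in\cP_k(f).
\]
\end{defn}

Tests with a fixed sample size are a special case, so our lower bounds apply to them too. Throughout, $0<\alpha\le1/4$ and $L=\log(1/\alpha)$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants are universal unless stated otherwise.

\section{E-values and sample sizes}\label{sec:results}

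\subsection{Lags and betting limits}\label{subsec:limits}

\begin{defn}
A \emph{bet with limit $1/h$} is a function $g\ge-1/h$ on $\mathcal Z$ with $\int g=0$. A \emph{capital process with limit $1/h$} is a product $W_n=\prod_{t=1}^n(1+g_t(Z_t))$, where each $g_t$ is such a bet and is determined by $Z_1,\dots,Z_{t-1}$. For a bounded density $q$, let $G_h(q)$ be the supremum of $\int q\log(1+g)$ over all bets with limit $1/h$.
\end{defn}

Such a capital process is a martingale under $P_1$, but it is in general not valid for $\cH_h$. Nevertheless, these processes bound the growth of everything that is valid for $\cH_h$. Write $Q^n$ for the distribution of $(Z_1,\dots,Z_n)$ under $Q$, and $\KL$ for the Kullback--Leibler divergence.

\begin{thm}\label{thm:limit}
Let $Q$ be a finite mixture of distributions $P_f$, where each $f$ is bounded and bounded away from zero. Let $q_t$ be the conditional density of $Z_{t+1}$ given $Z_1,\dots,Z_t$ under $Q$. There exists $P\in\cH_h$ such that, for all $J\ge1$ and $n=Jh$,
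\begin{equation}\label{eq:limit}
 \KL(Q^{n}\,\|\,P^{n})\ \le\ h\sum_{j=0}^{J-1}\E_Q\,G_h(q_{jh})\ \le\ \max_W\,\E_Q\log W_{n},
\end{equation}
where the maximum is over capital processes with limit $1/h$. In particular, every $\F_n$-measurable e-value $e$ for $\cH_h$ satisfies $\E_Q\log e\le\max_W\E_Q\log W_n$.
\end{thm}

For the other direction we add up bets within blocks of length $h$, and multiply across blocks that are separated by gaps.

\begin{prop}\label{prop:block}
Let $T$ be a non-negative integer that is deterministic or depends only on the auxiliary randomization. Let $g$ be a bounded bet with limit $1/(2h)$ that is determined at time $T$, and set
\begin{equation}\label{eq:block}
 X_j=1+\sum_{t=T+(2j-1)h+1}^{T+2jh}g(Z_t),\qquad
 e_t=\frac12\prod_{j\ge1:\;T+2jh\le t}X_j .
\end{equation}
\begin{itemize}
\item[(i)] Under every $P\in\cH_h$, the products $X_1\cdots X_j$ form a non-negative martingale with mean one. Moreover, $(e_t)$ is an e-process for $\cH_h$, and $\inf\{t:e_t\ge1/\alpha\}$ is a test of level $\alpha$.
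\item[(ii)] Let $f$ be a density, $\mu=\int fg$, $\beta\in(0,1)$ and $J\ge1$. On the event $\{\mu\ge4\int fg^2\}$,
\[
 P_f\Big(e_{T+2Jh}\ge\tfrac\beta2\,(1+h\mu/2)^J\ \Big|\ \F_T\Big)\ge1-\beta .
\]
\end{itemize}
\end{prop}

Applying this construction to the average of the bets of a given strategy yields the converse.

\begin{thm}\label{thm:converse}
Let $n\ge h$, and let $W_n$ be a capital process with limit $1/h$ whose bets satisfy $g_t\le1$. There is an $\F_{101n}$-measurable e-value $e$ for $\cH_h$ such that, for every density $f$ and every $\beta\in(0,1)$,
\[
 P_f\Big(e\ge\tfrac12\beta^3\min\{W_n,\ee^{n/h}\}\Big)\ge1-2\beta .
\]
\end{thm}

\begin{rem}
The proof of Theorem~\ref{thm:limit} shows that the optimal limited bets are given by $1+g_t=\max(1-1/h,\,c_tq_{t-1})$ with $c_t\le1$. If all densities under consideration are at most $2$, these bets satisfy $g_t\le1$. Also $\E_{P_f}W_n\le(1+1/h)^n\le\ee^{n/h}$, so that truncation at $\ee^{n/h}$ loses more than a factor $1/\beta$ with probability at most $\beta$. In this sense, a lag $h$ and a limit $1/h$ are equivalent for such alternatives, up to a constant factor in the sample size.
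\end{rem}

A randomized test with rejection probability $\phi(z_1,\dots,z_n)$ is \emph{$\xi$-differentially private} if changing one observation changes each of $\phi$ and $1-\phi$ by a factor of at most $\ee^{\xi}$.

\begin{cor}\label{cor:privacy}
Let $\cC$ be a non-empty class of densities. Suppose that a $1/h$-differentially private test with $n$ observations rejects with probability at most $1/3$ under $P_1$, and at least $2/3$ under $P_f$ for all $f\in\cC$. Then $n_1^*(\cC,h,\alpha)\lesssim nL$.
\end{cor}

\subsection{Discrete uniform distribution}\label{subsec:discrete}
Let $\cC_m(\eps)$ be the class of densities on $\{1,\dots,m\}$ with $\frac12\int|f-1|\ge\eps$. For real $n>0$, define
\begin{equation}\label{eq:kappa}
 \lambda=\frac nm,\qquad
 \ell=\log\Big(\ee+\frac{n^2\eps^4}{mL}\Big),\qquad
 \kappa=1+\sqrt{\lambda\ell}+\frac{\ell}{\log(\ee+\ell/\lambda)},
\end{equation}
and
\begin{equation}\label{eq:psi}
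 \Psi(n)=\min\Big\{\frac{n^2\eps^4}{m},\ \ n\eps^2,\ \ \frac{n\eps}{h},\ \ \frac{n\eps^2\kappa}{h}\Big\}.
\end{equation}
The function $\Psi$ is continuous and increases strictly from $0$ to $\infty$. Let $N(m,h,\eps,\alpha)$ be the solution of $\Psi(N)=L$. This definition makes sense for real $m,h\ge1$.

\begin{thm}\label{thm:discrete}
For all integers $m\ge2$ and $1\le k\le h$, all $\eps\in(0,1/6]$ and all $\alpha\in(0,1/4]$,
\[
 n_k^*(\cC_m(\eps),h,\alpha)\ \asymp\ k\,N(m,h/k,\eps,\alpha).
\]
\end{thm}

For $k=1$, the upper bound is attained by the e-process \eqref{eq:block}. After a training period, the test selects the categories whose counts reach a threshold, and it bets that these categories will remain too frequent. The first two terms of \eqref{eq:psi} describe the problem at lag one. The last two are the total stake $n/h$ multiplied by the return per unit of stake, which is of order $\min(\eps,\eps^2\kappa)$. Here $\kappa$ is the order of the excess over its mean that the largest of $\ee^\ell$ independent Poisson$(\lambda)$ counts attains, when this excess is at least one. A bettor with a tight limit does best to concentrate on the fullest categories, and this is the source of the logarithms.

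For a more explicit form, let $n_1=\min\{hL/\eps^2,\,(mh^2L^2/\eps^4)^{1/3}\}$, and let $\ell_1$ be the value of $\ell$ at $n=n_1$. Since $\max(1,\sqrt\lambda)\le\kappa\le3\ell\max(1,\sqrt\lambda)$, the solution $\tilde n$ of $n\eps^2\kappa=hL$ lies between $n_1/(3\ell_1)$ and $n_1$, and
\[
 N\asymp\frac{\sqrt{mL}+L}{\eps^2}+\tilde n+\frac{hL}{\eps}.
\]
Table~\ref{tab:regimes} lists the resulting regimes.

\begin{table}[t]
\centering
\caption{Order of the minimax sample size for $k=1$ and fixed $\alpha$, with $h_0=(m+\sqrt m/\eps^2)^{1/2}$. The two middle rows omit the logarithmic gain that Theorem~\ref{thm:discrete} determines. The second range may be empty.\label{tab:regimes}}
\medskip
\begin{tabular}{ll}
\toprule
Lag & Sample size\\
\midrule
$h\le h_0$ & $\sqrt m/\eps^2$\\
$h_0\le h\le m\eps^2$ & $h/\eps^2$\\
$\max(h_0,m\eps^2)\le h\le m/\eps$ & $(mh^2/\eps^4)^{1/3}$\\
$h\ge m/\eps$ & $h/\eps$\\
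\bottomrule
\end{tabular}
\end{table}

\begin{cor}\label{cor:free}
In the setting of Theorem~\ref{thm:discrete}, fix $\alpha$, let $k=1$ and put $n_0=\sqrt m/\eps^2$.
\begin{itemize}
\item[(i)] On any set of parameters $(m,h,\eps)$, the ratio $n_1^*(\cC_m(\eps),h,\alpha)/n_0$ is bounded if and only if $h/\sqrt{m+n_0}$ is bounded.
\item[(ii)] If $m\le\eps^{-4}$, then $n_1^*(\cC_m(\eps),h,\alpha)$ has the order \eqref{eq:intro}, with constants depending only on $\alpha$.
\end{itemize}
\end{cor}

These sample sizes cannot be reached merely by choosing better estimators or merging rules for the separate subsequences. Let $\cH_h^{\mathrm{split}}\supseteq\cH_h$ be the hypothesis that each of the $h$ subsequences is independent and uniform, with no restriction on the dependence between them. Suppose that an e-value or p-value is computed from each subsequence alone, as in \citet{AHZ}, and that these are merged by a rule that is valid under arbitrary dependence. The resulting test then keeps its level under $\cH_h^{\mathrm{split}}$, and the following bound applies.

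\begin{prop}\label{prop:split}
Let $m\ge2$, $r=\lceil\log_2h\rceil+5$ and $0<\eps\le1/(3r)$. If a test $\tau$ has level $1/4$ under $\cH_h^{\mathrm{split}}$, and $P_f(\tau\le n)\ge3/4$ for all $f\in\cC_m(\eps)$, then
\[
 n\ge\frac{h}{32r^2}\cdot\frac{\sqrt m}{\eps^2}.
\]
\end{prop}

\begin{rem}
The implication in Corollary~\ref{cor:privacy} cannot be reversed. \citet{ASZ} prove that $1/h$-differentially private testing against $\cC_m(\eps)$, with constant error probabilities, has sample size of order
\[
 \sqrt m/\eps^2+\sqrt{mh}/\eps+(mh^2/\eps^4)^{1/3}+h/\eps .
\]
For fixed $\eps$ and $h\asymp\sqrt m$ this is $m^{3/4}$, whereas order $\sqrt m$ suffices at lag $h$.
\end{rem}

\begin{rem}
The test depends on $\eps$. If $\eps$ is unknown, one can run the tests for $\eps_i=2^{-i}$, $i\ge3$, at levels $\alpha/i^2$, and stop at the first rejection. This single test has level $\alpha$, and attains the upper bound for every $\eps\le1/6$ with $L$ replaced by $L+2\log\lceil\log_2(1/\eps)\rceil$.
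\end{rem}

\subsection{Continuous uniform distribution}\label{subsec:continuous}
For the PIT we consider smooth alternatives, which are the natural target of the kernel e-values of \citet{AHZ}. Let $s,B>0$ and $r=\lceil s\rceil$. Let $\cC_{s,B}(\eps)$ be the class of densities on $[0,1]$ that satisfy $\frac12\int|f-1|\ge\eps$, are $r-1$ times differentiable, and have
\[
 |f^{(r-1)}(y)-f^{(r-1)}(z)|\le B|y-z|^{s-r+1},\qquad y,z\in[0,1].
\]

\begin{thm}\label{thm:continuous}
There is $\eps_0=\eps_0(s,B)>0$ such that, for all $\eps\in(0,\eps_0]$, $1\le k\le h$ and $\alpha\in(0,1/4]$,
\[
 n_k^*(\cC_{s,B}(\eps),h,\alpha)\ \asymp\ k\,N(\eps^{-1/s},h/k,\eps,\alpha),
\]
with constants depending only on $s$ and $B$. In particular, for $s\ge1/4$, $k=1$ and fixed $\alpha$, the minimax sample size has the order \eqref{eq:intro} with $n_0=\eps^{-2-1/(2s)}$.
\end{thm}

Here $n_0$ is the sample size that corresponds to Ingster's rate. For $s\ge1/4$ and independent alternatives, this rate therefore survives exactly when the lag is at most of the order of the square root of the sample size.

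\section{Discussion}
The cost of a forecast lag has two sources. Dependence of range $k$ that is present in the data reduces the effective sample size by a factor $k$ in the worst case. Dependence that calibration merely permits acts as a betting limit of order $k/h$. Theorems~\ref{thm:discrete} and~\ref{thm:continuous} determine the combined cost. The limit matters little when the evidence per observation is weak, which is the situation in which large samples are needed.

Our results concern orders of magnitude. The constants in the upper bounds are large, and we make no claim that the tests, as specified in the proofs, outperform existing ones at lags of two or three. The type II error is fixed at $1/4$. We have also not treated miscalibration that changes over time, or alternatives whose dependence decays without vanishing.

\appendix
\section{Proofs of theoretical results}\label{app:proofs}

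\subsection{Lags and betting limits}
We use the following \emph{completion} of a measure twice. Let $\nu$ be a measure on a finite product space whose marginals satisfy $\nu_i\le\pi_i$ for given probability measures $\pi_i$. Then some probability measure $\bar\nu\ge\nu$ has marginals $\pi_i$. Indeed, if the mass $w$ of $\nu$ is one, take $\bar\nu=\nu$. Otherwise take
\begin{equation}\label{eq:completion}
 \bar\nu=\nu+(1-w)\bigotimes_i\frac{\pi_i-\nu_i}{1-w}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\delta=1/h$. Consider mixture weights $w_f$ and the density $q=\sum_fw_ff$.

\emph{The optimal bet.} The map $c\mapsto\int\max(1-\delta,cq)$ is continuous and convex, is less than one at $c=0$, and is at least one at $c=1$. Hence there is a unique $c\in(0,1]$ for which $E=\max(1-\delta,cq)$ has integral one. Put $r=q/E$ and $M=\int r$. Then $r\le1/c$, and $(r-1/c)(E-1+\delta)=0$ pointwise. Integration gives
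\begin{equation}\label{eq:identity}
 (1-\delta)M+\delta/c=1 .
\end{equation}
Every bet $g$ with limit $\delta$ satisfies
\[
 \int q\log\frac{1+g}{E}\le\int r(1+g)-1=\int r(g+\delta)+(1-\delta)M-1\le\frac\delta c+(1-\delta)M-1=0 .
\]
Thus $E-1$ is an optimal bet, and $G_h(q)=\int q\log E$.

\emph{One block.} Put $M_f=\int f/E$ and $\tilde f=f/(M_fE)$, so that $\sum_fw_fM_f=M$. Let $\nu$ be the measure on $\mathcal Z^h$ with density $c\sum_fw_fM_f\tilde f^{\otimes h}$. Each of its one-dimensional marginals has density $c\sum_fw_ff/E=cr\le1$. Complete it by \eqref{eq:completion} to a probability measure $\bar\nu\ge\nu$ with uniform marginals. The log-sum inequality, two applications of the concavity of the logarithm, and \eqref{eq:identity} give
\begin{align*}
 \KL\Big(\sum_fw_fP_f^h\,\Big\|\,\bar\nu\Big)
 &\le\sum_fw_f\Big(h\int f\log E+(h-1)\log M_f+\log\frac1c\Big)\\
 &\le hG_h(q)+(h-1)\log M+\log\frac1c\\
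 &\le hG_h(q)+h\log\Big((1-\delta)M+\frac\delta c\Big)=hG_h(q).
\end{align*}

\emph{All blocks.} Define $P$ by drawing $(Z_{jh+1},\dots,Z_{(j+1)h})$, for $j=0,1,\dots$, from the measure $\bar\nu$ associated with the posterior weights under $Q$ given $Z_1,\dots,Z_{jh}$. Each observation is then uniform conditionally on all earlier blocks. The blocks before that of $Z_t$ contain $Z_1,\dots,Z_{t-h}$, so $P\in\cH_h$. The chain rule gives the first inequality in \eqref{eq:limit}.

For $s\le t$ we have $\E_Q(q_t\mid\F_s)=q_s$. Using the optimal bet for $q_s$ against $q_t$ therefore shows that
\begin{equation}\label{eq:monotone}
 \E_QG_h(q_s)\le\E_QG_h(q_t),\qquad s\le t.
\end{equation}
Since $\max_W\E_Q\log W_n=\sum_{t=0}^{n-1}\E_QG_h(q_t)$, the second inequality follows. Finally, Jensen's inequality gives $\E_Q\log e\le\KL(Q^n\|P^n)+\log\E_Pe$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
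We may condition on the auxiliary randomization, so that $T$ is fixed.

(i) We have $X_j\ge1/2$. Every index $t$ in the sum defining $X_j$ satisfies $t-h\ge T+2(j-1)h$, so $\E_P(X_j\mid\F_{T+2(j-1)h})=1$. Hence $X_1\cdots X_j$ is a martingale for $(\F_{T+2jh})_{j\ge0}$, and Ville's inequality gives the level. For a finite stopping time $\tau$, the index $j(\tau)=\min\{j\ge0:T+2jh\ge\tau\}$ is a stopping time of this filtration. Since $X_j\ge1/2$, we have $e_\tau\le X_1\cdots X_{j(\tau)}$, and optional stopping yields $\E_Pe_\tau\le1$.

(ii) Given $\F_T$, the $X_j$ are independent under $P_f$. With $y=h\mu\ge0$, they have mean $a=1+y$ and variance at most $y/4$. The identity
\[
 \frac1X=\frac1a-\frac{X-a}{a^2}+\frac{(X-a)^2}{a^2X}
\]
and the bound $X_j\ge1/2$ give
\[
 \E_{P_f}(1/X_j\mid\F_T)\le\frac{1+3y/2}{(1+y)^2}\le\frac1{1+y/2}.
\]
Apply Markov's inequality to $1/(X_1\cdots X_J)$.
\end{proof}

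\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Use \eqref{eq:block} with $T=n$, $g=(24n)^{-1}\sum_{t\le n}g_t$ and $J=\lceil49n/h\rceil$. Then $n+2Jh\le101n$, and $e=1/2+e_{n+2Jh}=(1+X_1\cdots X_J)/2$ is an e-value.

For $|u|\le1$,
\[
 1+\frac u2-\sqrt{1+u}=\frac{u^2}{2(1+\sqrt{1+u})^2}\ge\frac{u^2}{12}.
\]
Hence $\sqrt{W_n}\exp\{-\sum_{t\le n}\int f(g_t/2-g_t^2/12)\}$ has expectation at most one under $P_f$. By Markov's inequality and concavity, with probability at least $1-\beta$,
\begin{equation}\label{eq:batch}
 \log(\beta^2W_n)\le\sum_{t\le n}\int f(g_t-g_t^2/6)\le24n\Big(\mu-4\int fg^2\Big),
\end{equation}
where $\mu=\int fg$. If $\beta^2W_n\le1$, the required inequality follows from $e\ge1/2$. Otherwise \eqref{eq:batch} implies the condition of Proposition~\ref{prop:block}(ii), and also $24n\mu\ge\log(\beta^2W_n)$. Since $\log(1+u/48)\ge\min(u,1)/49$ for $u\ge0$,
\[
 J\log(1+h\mu/2)\ge\min(24n\mu,\,n/h)\ge\log\big(\beta^2\min\{W_n,\ee^{n/h}\}\big).
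\]
Proposition~\ref{prop:block}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:privacy}]
A majority vote over $O(L)$ disjoint batches gives a test $\phi$ with $n'\lesssim nL$ observations and both error probabilities at most $\alpha'=\alpha/(4\cdot16^3)$. It is still $1/h$-differentially private, because each observation enters only one batch. This proves the claim for $h=1$.

For $h\ge2$, let $W_t$ be the integral of $\phi$ over its last $n'-t$ arguments, divided by $\E_{P_1}\phi$. Privacy implies $\phi>0$ and $W_t/W_{t-1}\in[\ee^{-1/h},\ee^{1/h}]\subset[1-1/h,2]$. So $W$ is a capital process with limit $1/h$ and bets at most one, and $W_{n'}\le\ee^{n'/h}$. Under $P_f$ with $f\in\cC$, the event $\phi\ge1/2$ has probability at least $1-2\alpha'\ge7/8$. On this event $W_{n'}\ge2\cdot16^3/\alpha$, which also shows that $n'\ge h$. Theorem~\ref{thm:converse} with $\beta=1/16$ gives $P_f(e\ge1/\alpha)\ge3/4$.
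\end{proof}

\subsection{The lower bound}
We first record a stability property of $N$. The quantity $\kappa$ is increasing in $\lambda$ and $\ell$, so $\Psi(n)/n$ is non-decreasing. Consequently, $\Psi(n)\gtrsim L$ implies $n\gtrsim N$, and $\Psi(n)\lesssim L$ implies $n\lesssim N$. Changing any of $n,m,h,\eps$ by a bounded factor changes $\lambda$, $\ell$, $\kappa$ and $\Psi$ by bounded factors. Therefore
\begin{equation}\label{eq:stable}
 \text{changing $m$, $h$ or $\eps$ by a bounded factor changes $N$ by a bounded factor.}
\end{equation}

\begin{lem}\label{lem:G}
For a bounded density $q=1+d$ and any $\eta\ge0$,
\[
 G_h(q)\le\int d^2\qquad\text{and}\qquad
 G_h(q)\le\frac1h\Big(\eta+\int|d|\Big)+\frac12\int(d-\eta)_+^2 .
\]
\end{lem}

\begin{proof}
The first bound follows from $G_h(q)\le\int q\log q\le\int d^2$. For the second, write $\int q\log(1+g)=\int\{q\log(1+g)-(1+\eta)g\}$. Where $d\le\eta$, the integrand is at most $(d-\eta)g\le(\eta+|d|)/h$. Where $d>\eta$, its maximum over $g$ is $q\log\{q/(1+\eta)\}-(d-\eta)$. This is at most $(d-\eta)^2/2$, because $y\log y-y+1\le(y-1)^2/2$ for $y\ge1$.
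\end{proof}

\begin{lem}\label{lem:lower}
Let $I_1,\dots,I_K\subseteq\mathcal Z$ be disjoint sets with $U(I_j)\le1/K$. Let $\psi_j$ be functions with $|\psi_j|\le\one_{I_j}$ and $\int\psi_j=0$, and let $0<a\le1/2$. If $\cC$ contains all densities
\[
 f_\sigma=1+a\sum_{j=1}^K\sigma_j\psi_j,\qquad\sigma\in\{-1,1\}^K,
\]
then $n_1^*(\cC,h,\alpha)\gtrsim N(K,h,a,\alpha)$ and $n_1^*(\cC,h,\alpha)\ge2$.
\end{lem}

\begin{proof}
Suppose that a test of level $\alpha$ has power at least $3/4$ at time $n$ against every $P_{f_\sigma}$. Let $Q$ be the uniform mixture of these distributions, and define $\lambda,\ell,\kappa,\Psi$ with $(K,a)$ in place of $(m,\eps)$. Since $q_0=1$, we have $n\ge2$. It remains to show that $\Psi(n)\gtrsim L$.

Take $P$ from Theorem~\ref{thm:limit}. Data processing gives $\KL(Q^n\|P^n)\ge\frac34L-\log2\ge L/4$. Apply \eqref{eq:limit} with $J=\lceil n/h\rceil$. Since $G_h(q_0)=0$ and $(J-1)h\le n$, \eqref{eq:monotone} yields
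\begin{equation}\label{eq:need}
 L/4\le n\,\E_QG_h(q_n).
\end{equation}
By Bayes' formula,
\[
 d:=q_n-1=a\sum_j\tanh(2aD_j)\,\psi_j,\qquad
 D_j=\frac1{2a}\sum_{t\le n}\artanh\big(a\psi_j(Z_t)\big).
\]
In particular $|d|\le a$. Lemma~\ref{lem:G}, with $\eta=a$, and \eqref{eq:need} give $na^2\ge L/4$ and $na/h\ge L/8$. If $a^2\lambda\ge1$, then $n^2a^4/K\ge na^2$ and $a\kappa\ge1$, so all four terms of $\Psi(n)$ are at least $L/8$. Assume from now on that $a^2\lambda<1$.

Given $\sigma$, the summands of $D_j$ are independent. They are bounded by one in absolute value, and they vanish outside an event of probability at most $1/K$. For $|u|\le1/2$ we have $|\artanh u|\le2|u|$ and $|\artanh u-u|\le|u|^3$. Together with $\int\psi_j=0$, this bounds the absolute mean of each summand by $(a^3+2a^2)/(2aK)\le2a/K$. Writing $\E_\sigma$ for the expectation given $\sigma$, we obtain
\[
 |\E_\sigma D_j|\le2a\lambda\le2\sqrt\lambda\le2\kappa,\qquad \E_\sigma D_j^2\le5\lambda .
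\]
Since $|d|\le2a^2|D_j|$ on $I_j$, it follows that
\begin{equation}\label{eq:moments}
 \E_Q\int d^2\le20a^4\lambda,\qquad\E_Q\int|d|\le5a^2\kappa .
\end{equation}
The first of these bounds, Lemma~\ref{lem:G} and \eqref{eq:need} give $n^2a^4/K\ge L/80$.

For the last term of $\Psi$, we use Bennett's bound
$\E_\sigma\exp\{\pm\theta(D_j-\E_\sigma D_j)\}\le\exp\{\lambda(\ee^\theta-1-\theta)\}$
and the inequality $y_+^2\le\theta^{-2}\ee^{\theta y}$, both valid for $\theta>0$. They imply
\[
 \E_\sigma(|D_j|-12\kappa)_+^2\le2\theta^{-2}\exp\{\lambda(\ee^\theta-1-\theta)-10\theta\kappa\}.
\]
If $\ell\le\lambda$, take $\theta=\sqrt{\ell/\lambda}\le1$. Then $\ee^\theta-1-\theta\le\theta^2$ and $\theta\kappa\ge\ell$, so the right side is at most $2\lambda\ee^{-9\ell}$. If $\ell>\lambda$, take $\theta=\log(\ee+\ell/\lambda)\ge1$. Then $\lambda\ee^\theta\le4\ell$, $\theta\kappa\ge\theta+\ell$ and $\ee^{-\theta}\le\lambda$, so the right side is at most $2\lambda\ee^{-6\ell}$. As $\ell\ge1$, both bounds are at most $\lambda\ee^{-\ell}/16$. With $\eta=24a^2\kappa$, we conclude that
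\[
 \frac n2\,\E_Q\int(d-\eta)_+^2\le\frac{n\lambda a^4\ee^{-\ell}}8\le\frac L8 ,
\]
where the last step uses the definition of $\ell$. Now Lemma~\ref{lem:G}, \eqref{eq:need} and \eqref{eq:moments} give $29na^2\kappa/h\ge L/8$.
\end{proof}

\subsection{The upper bound}
For $\lambda>0$, call $x$ \emph{admissible} if $x\ge\max(1/2,\sqrt\lambda)$ and $b=\lambda+x$ is an integer. For such $x$, let $F(u)$ be the probability that a Poisson variable with mean $u$ is at least $b$, and put $\gamma=F(\lambda)$.

\begin{lem}\label{lem:poisson}
Let $x$ be admissible.
\begin{itemize}
\item[(i)] $F(\lambda y)\le\gamma y^x$ for $0\le y\le1$, and $F(\lambda y)\le\gamma y^{2x}$ for $y\ge1$.
\item[(ii)] $\gamma\ge\frac12(1+x/\lambda)^{-2x}$.
\item[(iii)] $|u-\lambda|\,F(u)(1-F(u))\le72x\,|F(u)-\gamma|$ for all $u\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Y$ be Poisson with mean $u>0$. Differentiation gives
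\[
 \theta(u):=\frac{uF'(u)}{F(u)}=\E(Y\mid Y\ge b)-u=b\Big/\sum_{i\ge0}\frac{u^i\,b!}{(b+i)!}.
\]
Thus $\theta$ is decreasing, and $\theta(u)\ge b-u$. For $u=\lambda$, the ratios of successive probabilities of $Y-b$, given $Y\ge b$, are at most $\lambda/b$. Comparison with a geometric distribution gives $\E(Y-b\mid Y\ge b)\le\lambda/x\le x$. Hence $x\le\theta(\lambda)\le2x$, and integrating $\theta(u)/u$ proves (i). A Poisson distribution with integer mean $b$ has median $b$, so $F(b)\ge1/2$. Now (ii) follows from (i) with $y=b/\lambda$.

In (iii), the cases $u=0$ and $u=\lambda$ are trivial. If $u=\lambda y$ with $0<y<1$, then (i) gives
\[
 \gamma-F(u)\ge F(u)(y^{-x}-1)\ge F(u)\,x(1-y)\ge F(u)(\lambda-u)/x,
\]
which suffices. Let $u>\lambda$ and put $w=\min(u-\lambda,x/2)$. Since $b\le3x^2$, on the interval $[\lambda,\lambda+x/2]$ we have $(\log F)'\ge x/(2b)\ge1/(6x)$. Therefore
\[
 F(u)-\gamma\ge F(u)\big(1-\ee^{-w/(6x)}\big)\ge F(u)\,\frac w{12x}.
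\]
Moreover, $F$ is the distribution function of a gamma variable $\Gamma$ with mean and variance $b$. So $(u-\lambda)(1-F(u))\le\E|\Gamma-\lambda|\le x+\sqrt b\le3x$, and hence $(u-\lambda)(1-F(u))\le6w$. Combining the two estimates proves (iii).
\end{proof}

\begin{lem}\label{lem:threshold}
Let $\lambda>0$ and $\ell\ge1$, let $\kappa$ be as in \eqref{eq:kappa}, and let $1+\sqrt\lambda\le v\le\kappa$. There is an admissible $x\in[v/36,v]$ with $\gamma x^2\ge c_1\lambda\ee^{-\ell}$, where $c_1=\ee^{-19}$.
\end{lem}

\begin{proof}
Suppose first that $v\le12(1+\sqrt\lambda)$. If $\lambda\le1/4$, take $b=1$. Then $x\ge3/4$ and $\gamma=1-\ee^{-\lambda}\ge\lambda/2$. If $\lambda>1/4$, take $b=\lceil\lambda+\sqrt\lambda\rceil$. Then $\sqrt\lambda\le x\le3\sqrt\lambda$, and $\gamma\ge\ee^{-18}/2$ by Lemma~\ref{lem:poisson}(ii). In both cases $(1+\sqrt\lambda)/3\le x\le1+\sqrt\lambda$, and the claim follows.

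Otherwise the interval $[v/12,v/6]$ has length greater than one and contains an admissible $x$. Let $w=\max\{\sqrt{\lambda\ell},\,\ell/\log(\ee+\ell/\lambda)\}$. From $12<\kappa\le1+2w$ we get $\kappa\le3w$, so $x\le w/2$. For either value of $w$, this implies $2x\log(1+x/\lambda)\le\ell$. Thus $\gamma\ge\ee^{-\ell}/2$ by Lemma~\ref{lem:poisson}(ii), and $x^2\ge\lambda$.
\end{proof}

The next lemma shows that the fullest categories carry an excess of probability, uniformly over all alternatives.

\begin{lem}\label{lem:learn}
Let $f\in\cC_m(\eps)$, $n>0$ and $\lambda=n/m$, and let $x\le1/\eps$ be admissible. Let $T$ be Poisson with mean $n$ and independent of the data. Let $A$ be the set of categories that occur at least $\lambda+x$ times among $Z_1,\dots,Z_T$. Under $P_f$, with probability at least $15/16-2304/(n\gamma\eps^2)$,
\[
 \Delta:=\int_A(f-1)\ \ge\ \frac{x\eps^2}{768}\,\max\{\gamma,U(A)\}.
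\]
\end{lem}

\begin{proof}
The events $\{i\in A\}$ are independent, with probabilities $F(\lambda f(i))$. Hence
\[
 D:=\E\Delta=\int(f-1)(F(\lambda f)-\gamma),
\]
and the integrand is non-negative. On the set $\{f\le1-\eps/2\}$, Lemma~\ref{lem:poisson}(i) gives $\gamma-F(\lambda f)\ge\gamma(1-\ee^{-x\eps/2})\ge\gamma x\eps/4$. The integral of $1-f$ over this set is at least $\eps/2$, because $\int(1-f)_+\ge\eps$. With $\eta=x\eps^2/8$, we obtain $D\ge\gamma\eta$.

Distinguishing the cases $f\le1+\eta$ and $f>1+\eta$ gives the pointwise bound
\[
 F(\lambda f)\le F(\lambda(1+\eta))+(f-1)(F(\lambda f)-\gamma)/\eta .
\]
Here $F(\lambda(1+\eta))\le\gamma\ee^{2x\eta}\le2\gamma\le2D/\eta$. Thus $\E\,U(A)\le3D/\eta$, and $U(A)\le48D/\eta$ with probability at least $15/16$.

By Lemma~\ref{lem:poisson}(iii),
\[
 \Var\Delta=\frac1m\int(f-1)^2F(\lambda f)(1-F(\lambda f))\le\frac{72xD}{n}.
\]
Chebyshev's inequality gives $P_f(\Delta<D/2)\le288x/(nD)\le2304/(n\gamma\eps^2)$. Outside the two exceptional events, $\Delta\ge D/2\ge(\eta/96)\max\{\gamma,U(A)\}$.
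\end{proof}

\begin{lem}\label{lem:upper}
For $m\ge2$ and $0<\eps\le1/6$, we have $n_1^*(\cC_m(\eps),h,\alpha)\lesssim N(m,h,\eps,\alpha)$.
\end{lem}

\begin{proof}
Fix $c_0\in(0,1)$ with $4\cdot2304\,c_0^2/c_1\le1/16$. Decreasing $\eps$ enlarges the alternative, so by \eqref{eq:stable} we may assume that $\eps\le c_0/2$. Put $n=N(m,h,\eps,\alpha)$, so that each term in \eqref{eq:psi} is at least $L$.

\emph{Training.} We construct deterministic $\rho,\gamma\in(0,1]$ with
\begin{equation}\label{eq:budget}
 \frac{hL}{\rho}+\frac{L}{\gamma\rho^2}\lesssim n,
\end{equation}
a training length $T$, and a set $A$ determined at time $T$, such that for every $f\in\cC_m(\eps)$, with probability at least $13/16$,
\begin{equation}\label{eq:good}
 T\lesssim n\qquad\text{and}\qquad\Delta=\int_A(f-1)\ge\rho\max\{\gamma,U(A)\}.
\end{equation}

Case 1: $\eps(1+\sqrt\lambda)>c_0$. Then $\eps\sqrt\lambda>c_0/2$, so $T=\lceil256m/\eps^2\rceil\lesssim n$. The empirical distribution of $Z_1,\dots,Z_T$ has expected total variation error at most $\frac12\sqrt{m/T}\le\eps/32$. Its error is therefore at most $\eps/4$ with probability at least $7/8$. Let $A$ consist of the categories with empirical frequency above $1/m$. On this event, the empirical probability of $A$ is at least $U(A)+3\eps/4$, so $\Delta\ge\eps/2$. Take $\gamma=1$ and $\rho=\eps/2$. The second and third terms of \eqref{eq:psi} give \eqref{eq:budget}.

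Case 2: $\eps(1+\sqrt\lambda)\le c_0$. Take $x$ and $\gamma$ from Lemma~\ref{lem:threshold} with $v=\min(\kappa,c_0/\eps)$. Take $T$ and $A$ from Lemma~\ref{lem:learn}, and put $\rho=x\eps^2/768$. Since $n\lambda\eps^4\ge L$, we have $\ee^\ell\le4n\lambda\eps^4/L$. Therefore
\begin{equation}\label{eq:key}
 n\gamma x^2\eps^4\ge c_1n\lambda\eps^4\ee^{-\ell}\ge c_1L/4 .
\end{equation}
This bounds the second summand in \eqref{eq:budget}. The first is bounded by $\rho\gtrsim\min(\eps^2\kappa,\eps)$ and the last two terms of \eqref{eq:psi}. As $x\eps\le c_0$ and $L\ge1$, \eqref{eq:key} also gives $2304/(n\gamma\eps^2)\le1/16$. Finally, $T\le16n$ with probability at least $15/16$. Lemma~\ref{lem:learn} now yields \eqref{eq:good}.

\emph{Betting.} Put $u=\max\{\gamma,U(A)\}$, and use the e-process \eqref{eq:block} with
\[
 g=\vartheta\,(\one_A-U(A)),\qquad\vartheta=\min\Big\{\frac1{2hu},\,\frac\rho{12}\Big\}.
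\]
This is a bet with limit $1/(2h)$ for every training sample, so the test of Proposition~\ref{prop:block}(i) has level $\alpha$. On the event \eqref{eq:good}, we have $\mu=\int fg=\vartheta\Delta$ and
\[
 \int fg^2\le\vartheta^2(\Delta+2u)\le\frac{3\vartheta^2\Delta}{\rho}\le\frac\mu4,
 \qquad
 h\mu\ge y:=\min\Big\{\frac\rho2,\,\frac{h\gamma\rho^2}{12}\Big\}.
\]
Apply Proposition~\ref{prop:block}(ii) with $\beta=1/16$ and $J=\lceil3\log(32/\alpha)/y\rceil$, and note that $\log(1+y/2)\ge y/3$. With conditional probability at least $15/16$, the test rejects by time $T+2Jh$. By \eqref{eq:budget}, $2Jh\lesssim n$. The total probability of failure is at most $1/4$.
\end{proof}

\subsection{Sample sizes for ranks and PITs}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $k=1$. The upper bound is Lemma~\ref{lem:upper}. For the lower bound, apply Lemma~\ref{lem:lower} with
\begin{equation}\label{eq:pairs}
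 K=\lfloor m/2\rfloor\ge m/3,\qquad I_j=\{2j-1,2j\},\qquad\psi_j=\one_{\{2j-1\}}-\one_{\{2j\}},\qquad a=3\eps .
\end{equation}
Then $\frac12\int|f_\sigma-1|=aK/m\ge\eps$, and \eqref{eq:stable} gives the claim.

For general $k$, consider the thinned sequence $(Z_{ki})_{i\ge1}$. Its distribution lies in $\cH_{\lceil h/k\rceil}$ under $\cH_h$, and it equals $P_f$ under $\cP_k(f)$. Hence
\begin{equation}\label{eq:thin}
 n_k^*(\cC,h,\alpha)\le k\,n_1^*(\cC,\lceil h/k\rceil,\alpha).
\end{equation}
Conversely, consider the repeated sequence $(Z_{\lceil t/k\rceil})_{t\ge1}$. Its distribution lies in $\cH_h$ under $\cH_{\lfloor h/k\rfloor}$, and in $\cP_k(f)$ under $P_f$. Hence
\begin{equation}\label{eq:repeat}
 \lceil n_k^*(\cC,h,\alpha)/k\rceil\ge n_1^*(\cC,\lfloor h/k\rfloor,\alpha).
\end{equation}
The right side is at least two by Lemma~\ref{lem:lower}, so removing the ceiling costs at most a factor two. The case $k=1$ and \eqref{eq:stable} complete the proof.
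\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Constants in this proof may depend on $\alpha$. At $n=n_0$ we have $\ell\asymp1$ and $\kappa\asymp1+\sqrt{n_0/m}$. With $h_0=\sqrt{m+n_0}\lesssim\sqrt m/\eps$, the four terms in \eqref{eq:psi} have the orders $1$, $\sqrt m$, $\sqrt m/(\eps h)$ and $h_0/h$. Thus $\Psi(n_0)\asymp\min(1,h_0/h)$. Since $N\lesssim n_0$ is equivalent to $\Psi(n_0)\gtrsim1$, this proves (i).

If $m\le\eps^{-4}$, then $n_0\ge m$. For $n=un_0$ with $u\ge1$, we get $\ell\asymp\log(\ee+u^2)\lesssim u\le\lambda$, so $\kappa\asymp\sqrt{\lambda\ell}$. With $H=h^2/n_0$, the last term of \eqref{eq:psi} has the order $\{u^3\log(\ee+u^2)/H\}^{1/2}$. The smallest $u\ge1$ for which this term is at least $L$ therefore has the order $1+\{H/\log(\ee+H)\}^{1/3}$. The other three terms contribute $n_0+h/\eps$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
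Let $Q$ be the uniform mixture of the $P_{f_\sigma}$ given by \eqref{eq:pairs}, and note that $ra\le1$. Put $n'=\lceil n/h\rceil$ and $y=\sqrt K/(ra)^2\ge1$, and suppose that $n'\le y$. Let $\Lambda$ be the density of $Q^{n'}$ with respect to $P_1^{n'}$. For independent uniform sign vectors $\sigma^1,\dots,\sigma^r$,
\[
 \E_{P_1}\Lambda^r=\E\Big(1+\frac2m\sum_{j=1}^KY_j\Big)^{n'},\qquad
 Y_j=\frac12\prod_{l=1}^r(1+a\sigma_j^l)+\frac12\prod_{l=1}^r(1-a\sigma_j^l)-1 .
\]
The $Y_j$ are independent and centred, and $|Y_j|\le\cosh(ra)-1\le(ra)^2$. By Hoeffding's lemma, $\E_{P_1}\Lambda^r\le\exp\{n'^2(ra)^4/(2K)\}<2$. Hence $Q(\Lambda>2)\le2^{2-r}\le1/(8h)$.

Regard the first $hn'$ observations as $h$ subsequences of length $n'$. Let $\Omega_0$ be the event that $\Lambda\le2$ on each of them, so that $Q(\Omega_0)\ge7/8$. Under the measure $\nu=\frac12Q^{hn'}(\,\cdot\cap\Omega_0)$, the marginal of each subsequence is at most $P_1^{n'}$. Complete $\nu$ by \eqref{eq:completion}, and append independent uniform observations. This gives an element of $\cH_h^{\mathrm{split}}$ under which the test rejects with probability at least $\frac12(\frac34-\frac18)>\frac14$, a contradiction. Thus $n'>y\ge1$, and $n/h\ge n'/2>y/2\ge\sqrt m/(32r^2\eps^2)$.
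\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Constants in this proof may depend on $s$ and $B$. We first let $k=1$.

For the lower bound, fix a non-zero smooth function $\psi$ with compact support in $(0,1)$, $|\psi|\le1$ and $\int\psi=0$. Put $\psi_j(z)=\psi(Kz-j+1)$, $a=2\eps/\int|\psi|$ and $K=\lfloor c\,\eps^{-1/s}\rfloor$. Each $f_\sigma$ is at total variation distance $\eps$ from uniform, and its H\"older constant is $O(aK^s)$. If $c$ and then $\eps_0$ are chosen small enough, we have $K\ge1$, $a\le1/2$ and $f_\sigma\in\cC_{s,B}(\eps)$. Apply Lemma~\ref{lem:lower} and \eqref{eq:stable}.

For the upper bound we bin the observations. The argument is an $L_1$ version of the one used by \citet{Ingster} and \citet{APS}. Let $m$ be a multiple of $r=\lceil s\rceil$, and let $\Pi$ denote averaging over each of $m$ equal bins. A polynomial of degree less than $r$ with zero average on each of $r$ consecutive bins has $r$ distinct zeros, and so vanishes. By equivalence of norms and scaling, there is $c_s\in(0,1]$ such that $\int|\Pi p|\ge c_s\int|p|$ whenever $p$ is a polynomial of degree less than $r$ on each of the $m/r$ successive groups of $r$ bins. Taylor's theorem gives such a $p$ with $|f-1-p|\le B(r/m)^s$. Therefore
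\[
 \int|\Pi f-1|\ge c_s\int|f-1|-2B(r/m)^s\ge c_s\eps
\]
for all $f\in\cC_{s,B}(\eps)$ and a suitable $m\asymp\eps^{-1/s}$. The bin indices thus have a density in $\cC_m(c_s\eps/2)$ under the alternative, and they are calibrated at lag $h$ under the null hypothesis. Apply Lemma~\ref{lem:upper} and \eqref{eq:stable}.

General $k$ follows from \eqref{eq:thin} and \eqref{eq:repeat}, as before. For $s\ge1/4$ we have $\eps^{-1/s}\le\eps^{-4}$, so the last assertion follows from the calculation in the proof of Corollary~\ref{cor:free}(ii).
\end{proof}

\end{document}
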